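# A SHORT PROOF OF LINEAR CONVERGENCE FOR THE GENERAL FIRST ORDER PRIMAL-DUAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Han proved that the first order primal-dual algorithm with any real extrapolation parameter converges Q-linearly when the primal function is smooth and strongly convex and the coupling matrix has full row rank. We give a short proof, which evaluates one gap inequality at a shifted test point. It needs no estimate of the error by differences of successive iterates, allows larger step sizes, and gives a rate constant at least twice theirs. The same inequality yields their results on global convergence, error bounds and the linearized algorithm.

## 1. Introduction

We study the saddle point problem

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-\langle y,Ax\rangle-\theta_2(y). \tag{1}
$$

Here $A\in\mathbb R^{m\times n}$, the sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are closed and convex, and $\theta_1,\theta_2$ are proper closed convex functions. We assume throughout that a saddle point exists and that $\theta_1$ is $\mu$-strongly convex with $\mu>0$.

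For $r,s>0$ and $\tau\in\mathbb R$, the general first order primal-dual algorithm is

$$
\begin{aligned}
x^{k+1}&=\arg\min_{x\in\mathcal X}\Big\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\Big\},\\
\bar x^k&=x^{k+1}+\tau(x^{k+1}-x^k),\\
y^{k+1}&=\arg\max_{y\in\mathcal Y}\Big\{\Phi(\bar x^k,y)-\frac s2\|y-y^k\|^2\Big\}.
\end{aligned}\tag{2}
$$

The closest earlier work can be sorted by the value of $\tau$.

1. For $\tau=0$, He, You and Yuan [4] proved convergence when one function is strongly convex.

2. For $\tau=1$, this is the method of Chambolle and Pock [1], which He and Yuan [5] interpreted as a proximal point method. Dirren et al. [2] proved contractivity under smoothness, strong convexity and rank assumptions by showing that the saddle operator has a Lipschitz inverse. Fercoq [3] derived linear rates from quadratic growth of the smoothed gap introduced in [9]. Rates under calmness are given in [6].

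3. For arbitrary $\tau$, Wang and Han [10, Theorem 5.2] obtained an explicit Q-linear rate. They first derive a Fejér inequality. They then bound the dual error by the primal error and the two increments $x^{k+1}-x^k$ and $y^{k+1}-y^k$, bound a quadratic form in these increments from below, and match three coefficients.

Our purpose is to prove the last theorem more simply. A Fejér inequality comes from testing the optimality conditions of (2) at a solution $(x^*,y^*)$. We test them at $(x^*+z,y^*)$ instead. If $\nabla\theta_1$ is $L$-Lipschitz, the shift costs $(L+r)\|z\|^2$ and gains $2\langle A^\top(y^{k+1}-y^*),z\rangle$. The best $z$ gives the linear rate at once, so the three further steps of [10] disappear. The whole argument consists of Lemma 4.1 and Theorem 5.1.

Several ingredients are borrowed. The matrix form of the iteration comes from [5], and the absorption of its nonsymmetric part by strong convexity comes from [4, 10]. Optimizing over a penalized test point is the idea of the smoothed gap [9], and Fercoq [3, Proposition 11] has the corresponding growth estimate for affine constraints. What we add is Lemma 4.1: for every $\tau$, the gap with penalty exactly $\frac r2\|z\|^2$ is bounded by half the decrease in squared distance during one step. The remainder has the right sign and can be dropped. Thus we need neither the inverse Lipschitz estimate of [2] nor the auxiliary estimates on increments in [3], which both concern $\tau=1$.

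Sections 2 and 3 set up the notation. Section 4 contains the lemma and global convergence, and Section 5 the linear rates. Section 6 treats the linearized algorithm, and Section 7 concludes.

## 2. Preliminaries

We write $u=(x,y)$, denote the blocks of $v\in\mathbb R^n\times\mathbb R^m$ by $v_x,v_y$, and put $\|v\|_M^2=\langle v,Mv\rangle$. Matrix norms are spectral norms.

Let $f$ and $g$ equal $\theta_1$ and $\theta_2$ on $\mathcal X$ and $\mathcal Y$, respectively, and $+\infty$ elsewhere. The set $\mathcal U^*$ of saddle points is the zero set of

$$
T(u):=\big(\partial f(x)-A^\top y\big)\times\big(\partial g(y)+Ax\big),
$$

and $T$ has closed graph [8]. We use two textbook inequalities [7]. If $\varphi$ is $\mu$-strongly convex and $\xi\in\partial\varphi(x)$, then

$$
\varphi(x+z)\ge\varphi(x)+\langle\xi,z\rangle+\frac\mu2\|z\|^2. \tag{3}
$$

If $\nabla\varphi$ is $L$-Lipschitz on $\mathbb R^n$, then

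$$
\varphi(x+z)\le\varphi(x)+\langle\nabla\varphi(x),z\rangle+\frac L2\|z\|^2. \tag{4}
$$

Let $v\in T(\hat u)$. Then $v_x$ is a subgradient of $\Phi(\cdot,\hat y)$ on $\mathcal X$ at $\hat x$, and $v_y$ is a subgradient of $-\Phi(\hat x,\cdot)$ on $\mathcal Y$ at $\hat y$. Adding the two subgradient inequalities, the first in the form (3), gives

$$
\Phi(\hat x,y)-\Phi(x,\hat y)\le\langle v,\hat u-u\rangle-\frac\mu2\|\hat x-x\|^2
\qquad\forall u\in\operatorname{dom}f\times\operatorname{dom}g. \tag{5}
$$

## 3. The general primal-dual algorithm

In Sections 3–5, $\{u^k\}$ is generated by (2) from an arbitrary starting point, with

$$
r>0,\qquad s>\Big(\frac{\tau^2}{r}+\frac{(1-\tau)^2}{\mu}\Big)\|A\|^2. \tag{6}
$$

The basic condition of [10] is (6) with $2(1-\tau)^2$ in place of $(1-\tau)^2$, so it implies ours. Define

$$
Q=\begin{pmatrix}rI&A^\top\\ \tau A&sI\end{pmatrix},\qquad
M=\begin{pmatrix}rI&\tau A^\top\\ \tau A&sI\end{pmatrix},\qquad
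S=M-\frac{(1-\tau)^2}{\mu}\begin{pmatrix}0&0\\0&AA^\top\end{pmatrix}.
$$

The matrices $Q$ and $M$ are those of [10]. By (6), the Schur complement of $rI$ in $S$ is positive definite. Hence $M\succeq S\succ0$.

The optimality conditions of the two subproblems in (2) are

$$
A^\top y^k+r(x^k-x^{k+1})\in\partial f(x^{k+1}),\qquad
-A\bar x^k+s(y^k-y^{k+1})\in\partial g(y^{k+1}).
$$

Equivalently,

$$
Q(u^k-u^{k+1})\in T(u^{k+1}). \tag{7}
$$

## 4. Global convergence analysis

Fix $u^*\in\mathcal U^*$ and $k\ge0$, and put

$$
d=u^k-u^{k+1},\qquad e=u^{k+1}-u^*,\qquad
\Delta=\|u^k-u^*\|_M^2-\|u^{k+1}-u^*\|_M^2.
$$

**Lemma 4.1.** *Let $x^*+z\in\operatorname{dom}f$ and $h=(z,0)$. Then*

$$
\Delta\ \ge\ 2\big[\Phi(x^{k+1},y^*)-\Phi(x^*+z,y^{k+1})\big]-r\|z\|^2+\|d+h\|_S^2. \tag{8}
$$

*Proof.* Apply (5) to (7) with $u=u^*+h$, and then use $2\langle a,w\rangle-\mu\|w\|^2\le\|a\|^2/\mu$:

$$
\begin{aligned}
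2\big[\Phi(x^{k+1},y^*)&-\Phi(x^*+z,y^{k+1})\big]\\
&\le 2\langle Md,e-h\rangle+2(1-\tau)\langle A^\top d_y,e_x-z\rangle-\mu\|e_x-z\|^2\\
&\le 2\langle Md,e-h\rangle+\frac{(1-\tau)^2}{\mu}\|A^\top d_y\|^2.
\end{aligned}
$$

Since $\Delta=\|e+d\|_M^2-\|e\|_M^2$ and $\|h\|_M^2=r\|z\|^2$, expanding the squares gives

$$
2\langle Md,e-h\rangle=\Delta+r\|z\|^2-\|d+h\|_M^2.
$$

The second block of $d+h$ is $d_y$, so $\|d+h\|_M^2-\frac{(1-\tau)^2}{\mu}\|A^\top d_y\|^2=\|d+h\|_S^2$. This proves (8). ∎

The choice $z=0$ gives global convergence. This result is not needed for Theorem 5.1.

**Theorem 4.2.** *The sequence $\{u^k\}$ converges to a saddle point, and for every $u^*\in\mathcal U^*$,*

$$
\|u^{k+1}-u^*\|_M^2\le\|u^k-u^*\|_M^2-\|u^k-u^{k+1}\|_S^2. \tag{9}
$$

*Proof.* For $z=0$ the bracket in (8) is nonnegative, because $u^*$ is a saddle point. This gives (9). Hence $\{u^k\}$ is bounded and $u^k-u^{k+1}\to0$. By (7) and closedness of the graph of $T$, any cluster point $\hat u$ lies in $\mathcal U^*$. Then $\|u^k-\hat u\|_M$ is nonincreasing and has a subsequence tending to zero, so $u^k\to\hat u$. ∎

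## 5. Convergence rate

### 5.1. Linear convergence under strong convexity and smoothness

**Assumption 1.** $\mathcal X=\mathbb R^n$, the gradient $\nabla\theta_1$ is $L$-Lipschitz, and $A$ has full row rank. We write $\kappa=1/\lambda_{\min}(AA^\top)$.

**Theorem 5.1.** *Under Assumption 1 and (6), for every $u^*\in\mathcal U^*$ and $k\ge0$,*

$$
\|u^{k+1}-u^*\|_M^2\le\frac1{1+\delta}\|u^k-u^*\|_M^2,
\qquad
\delta:=\frac1{\|M\|}\min\Big\{\mu,\frac1{\kappa(L+r)}\Big\}. \tag{10}
$$

*Proof.* Since $u^*$ is a saddle point, $\nabla\theta_1(x^*)=A^\top y^*$ and $\Phi(x^*,y^{k+1})\le\Phi(x^*,y^*)$. Thus (3) and (4), applied at $x^*$, give

$$
\begin{aligned}
\Phi(x^{k+1},y^*)&\ge\Phi(x^*,y^*)+\frac\mu2\|e_x\|^2,\\
\Phi(x^*+z,y^{k+1})&\le\Phi(x^*,y^*)-\langle A^\top e_y,z\rangle+\frac L2\|z\|^2.
\end{aligned}
$$

Insert these into (8) and drop its last term. For every $z\in\mathbb R^n$,

$$
\Delta\ge\mu\|e_x\|^2+2\langle A^\top e_y,z\rangle-(L+r)\|z\|^2.
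$$

Taking $z=A^\top e_y/(L+r)$ yields

$$
\Delta\ \ge\ \mu\|e_x\|^2+\frac{\|A^\top e_y\|^2}{L+r}
\ \ge\ \mu\|e_x\|^2+\frac{\|e_y\|^2}{\kappa(L+r)}
\ \ge\ \delta\|e\|_M^2,
$$

which is (10). ∎

**Remark 1.** Theorem 5.1 contains [10, Theorem 5.2], including its constant. In addition to Assumption 1, Wang and Han require

$$
r>|\tau|\|A\|^2,\qquad s>|\tau|+2\mu^{-1}(1-\tau)^2\|A\|^2.
$$

The first inequality gives $\tau^2\|A\|^2/r\le|\tau|$, so the second implies (6). The last two displays of their proof give the inequality between squared norms in (10), with $\delta$ replaced by the minimum of

$$
\delta_1=\frac{\mu}{2(1+3\kappa L^2)\|M\|},\quad
\delta_2=\frac{r-|\tau|\|A\|^2}{3\kappa r^2\|M\|},\quad
\delta_3=\frac{s-|\tau|-2\mu^{-1}(1-\tau)^2\|A\|^2}{3\kappa\|A\|^2\|M\|}.
$$

Put $t=\|M\|\min\{\delta_1,\delta_2,\delta_3\}$. Since $\mu\le L$, we have $t\le\mu/2$, $t\le1/(6\kappa L)$ and $t\le1/(3\kappa r)$. The last two bounds give $\kappa(L+r)\le1/(2t)$. Therefore

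$$
\delta\ge2\min\{\delta_1,\delta_2,\delta_3\}.
$$

### 5.2. Linear convergence under an error bound

For completeness we also recover [10, Theorem 5.4], by the standard argument used there. Let $P$ be the projection onto $\mathcal U=\mathcal X\times\mathcal Y$, let $G(u)=(-A^\top y,Ax)$, and set

$$
E(u)=\big\{u-P(u-\xi-G(u)):\ \xi\in\partial\theta_1(x)\times\partial\theta_2(y)\big\}.
$$

**Assumption 2.** For each $\omega>0$ there is $\eta>0$ such that $\operatorname{dist}(u,\mathcal U^*)\le\eta\operatorname{dist}(0,E(u))$ for all $u\in\mathcal U$ with $\|u\|\le\omega$. At the iterates $u^k$, $k\ge1$, the sum rules $\partial f=\partial\theta_1+N_{\mathcal X}$ and $\partial g=\partial\theta_2+N_{\mathcal Y}$ hold, where $N$ denotes the normal cone.

The sum rules are used implicitly in the optimality conditions [10, (11)–(12)].

**Theorem 5.2.** *Let Assumption 2 and (6) hold, and let $\eta$ correspond to a ball containing the bounded sequence $\{u^k\}$. With $\operatorname{dist}_M$ denoting distance in the $M$-norm,*

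$$
(1+\rho)\operatorname{dist}_M^2(u^{k+1},\mathcal U^*)\le\operatorname{dist}_M^2(u^k,\mathcal U^*),
\qquad
\rho:=\frac{\lambda_{\min}(S)}{\eta^2\|Q\|^2\|M\|}.
$$

*Proof.* By (7) and the sum rules, $u^{k+1}=P(u^{k+1}-\xi-G(u^{k+1})+Qd)$ for some $\xi\in\partial\theta_1(x^{k+1})\times\partial\theta_2(y^{k+1})$. As $P$ is nonexpansive, $\operatorname{dist}(0,E(u^{k+1}))\le\|Qd\|$. The error bound now gives

$$
\rho\operatorname{dist}_M^2(u^{k+1},\mathcal U^*)\le\lambda_{\min}(S)\|d\|^2\le\|d\|_S^2.
$$

Apply (9) with $u^*$ the point of $\mathcal U^*$ nearest to $u^k$ in the $M$-norm. ∎

**Remark 2.** The constant in [10, Theorem 5.4] is at most $\rho$. It has a matrix $H\preceq S$ in place of $S$, and it replaces $\|Q\|^2$ by the upper bound $2\max\{\|A\|^2+s^2,\ r^2+\tau^2\|A\|^2\}$.

## 6. Linearized primal-dual algorithm

Let $\theta_1(x)=\frac\nu2\|x-b\|_B^2$ with $\nu>0$ and $B\succ0$, so that $\mu=\nu\lambda_{\min}(B)$ and $L=\nu\|B\|$. The linearized algorithm replaces $\theta_1$ in the first line of (2) by its linearization at $x^k$. Equivalently, it keeps $\theta_1$ and uses the proximal term $\frac12\|x-x^k\|_R^2$, where $R=rI-\nu B$. Let $Q',M',S'$ be the matrices $Q,M,S$ with upper left block $R$.

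**Theorem 6.1.** *Suppose that (6) holds with $r-L$ in place of $r$. Then Theorems 4.2, 5.1 and 5.2 hold for the linearized algorithm, with $Q',M',S'$ in place of $Q,M,S$ and with*

$$
\delta=\frac1{\|M'\|}\min\Big\{\mu,\frac1{\kappa r}\Big\}.
$$

*Proof.* Since $R\succeq(r-L)I$, we have $M'\succeq S'\succ0$. Inclusion (7) holds with $Q'$, and the proof of Lemma 4.1 gives (8) with $\|z\|_R^2$ in place of $r\|z\|^2$. The proofs of Theorems 4.2 and 5.2 are unchanged. In the proof of Theorem 5.1, use the exact Taylor expansion of $\theta_1$ instead of (4). The term $(L+r)\|z\|^2$ becomes $\nu\|z\|_B^2+\|z\|_R^2=r\|z\|^2$, and we take $z=A^\top e_y/r$. ∎

Since $r\le L+\|R\|$, the comparisons in Remarks 1 and 2 carry over with $\|R\|$ in place of $r$ in the bounds. Thus Theorem 6.1 contains [10, Theorems 6.6 and 6.8].

## 7. Conclusion

The convergence theorems of [10] all follow from inequality (8). At $z=0$ it is a Fejér inequality. At $z=A^\top(y^{k+1}-y^*)/(L+r)$ it gives the Q-linear rate for every real $\tau$, under a weaker step size condition and with a better constant.
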